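# Van der Waerden and Entropy Inequalities for Two-Response Designs and Matroid Parity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each experiment returns one measurement, good designs can be recombined. By a result of Singh and Xie, sampling experiments independently from an average of designs retains, in expectation, a $1/e$ fraction of their mean $D$-criterion value. When each experiment returns two measurements, $k$ experiments can estimate $2k$ parameters. The estimable designs are then the bases of a linear matroid parity problem, and the log-concavity behind the one-response theory is lost. We prove that recombination still loses only a constant factor, for every budget. This follows from a Hadamard-type inequality for multilinear symbolic determinants, which gives a van der Waerden inequality for Pfaffians. We then show that, over any field, every face of the linear matroid parity polytope has codimension at most $3k-2$ within its support. This sharp bound extends the recent entropy theorem for perfect matchings to all of linear matroid parity, with the same constant. In particular, $L$ disjoint parity bases force at least $(L/e^2)^k$ parity bases, and parity bases can be counted within a factor $e^{3k}$ in deterministic polynomial time.

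## 1. Introduction

Many experiments produce more than one observation. A clinical trial records efficacy and toxicity, and a block of three plots yields two treatment contrasts. We consider a linear model with unknown parameter $\beta\in\mathbb R^m$, in which experiment $i\in[n]$ reveals $a_i^\top\beta$ and $a_i'^\top\beta$ up to independent standard Gaussian errors. Its information matrix is $M_i=a_ia_i^\top+a_i'a_i'^\top$. A *design* with budget $k$ is a set $S$ of $k$ experiments, and its $D$-criterion value is
$$
f(S)=\Big[\det\Big(\sum_{i\in S}M_i\Big)\Big]^{1/m}.
$$
Repetitions can be modelled by copying experiments.

Suppose first that all $a_i'=0$ and $k\ge m$. Let $x\ge0$ have sum $k$, and let the multiset $\tilde S$ consist of $k$ independent draws with probabilities $x_i/k$. Singh and Xie [21], building on Nikolov [16], proved that
$$
\mathbb E\big[f(\tilde S)^m\big]=\frac{k!}{(k-m)!\,k^m}\det\Big(\sum_i x_iM_i\Big). \tag{1}
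$$
Since $\det^{1/m}$ is concave, (1) gives a recombination principle. If $x$ is the mean indicator vector of a random design, then $(\mathbb E f(\tilde S)^m)^{1/m}$ is at least $1/e$ times the mean value of that design. Thus the inclusion probabilities alone preserve the value up to a constant. The van der Waerden bound for permanents is a statement of the same kind.

With two responses the budget can be as small as $m/2$, and this argument fails. Given a graph on $m$ vertices, assign to the edge $uv$ the unit vectors $e_u,e_v$. A design of size $m/2$ has value one if it is a perfect matching, and zero otherwise. For two disjoint triangles, $x\equiv\frac12$ gives $\sum_ix_iM_i=I$, although every design has value zero. So the usual relaxation carries no guarantee.

In this example $x$ is not an average of estimable designs, so one can still ask whether the recombination principle holds. For graphs this is a van der Waerden problem for nonbipartite perfect matchings, which was solved only in 2026 [18]. That solution concerns a polytope whose facets are known from Edmonds' theorem. For general pairs of vectors no such description is known, and the designs also carry determinantal weights. We prove the principle for arbitrary pairs, both with these weights and for the unweighted count.

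Section 2 gives the model, earlier work and our results. Section 3 proves the weighted inequality and analyzes sampling. Section 4 bounds the codimension of faces, and Section 5 derives the entropy and counting results. Section 6 concludes.

*Notation.* We write $x^S=\prod_{i\in S}x_i$ and $\mathbf 1_S$ for the indicator vector of $S$. For a polytope $\Phi$, $\operatorname{Supp}(\Phi)$ is the set of coordinates that do not vanish identically on $\Phi$. The circular complex Gaussian law with covariance $X$ is $\mathcal{CN}(0,X)$, and $W^*$ is the conjugate transpose of $W$. Logarithms are natural, and $0\log0=0$.

## 2. Model Formulation, Related Literature and Contributions

### 2.1. Model Formulation

The essential case is the saturated one, $m=2k$. Put $A_i=a_ia_i'^\top-a_i'a_i^\top$. Lovász's formula [14] states that
$$
P(g):=\operatorname{Pf}\Big(\sum_i g_iA_i\Big)=\sum_{|S|=k}c_S\,g^S,\qquad c_S=\det[\,a_i,a_i':i\in S\,]. \tag{2}
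$$
Thus $P^2=\det(\sum_ig_iA_i)$ and $f(S)^m=c_S^2$. For this or any other multilinear polynomial with complex coefficients $c_S$, define
$$
Q(x)=\sum_S|c_S|^2x^S .
$$
A saturated sample that repeats an experiment has value zero, so
$$
\mathbb E\big[f(\tilde S)^m\big]=\frac{k!}{k^k}\,Q(x). \tag{3}
$$

Formula (2) holds over any field $\mathbb F$. The sets with $c_S\ne0$ are the *parity bases*. Let $\mathcal B$ be their family, assumed nonempty, and let $\mathcal P=\operatorname{conv}\{\mathbf 1_S:S\in\mathcal B\}$ be the *matroid parity polytope*. For $x\in\mathcal P$, let $H(x)$ be the largest entropy of a distribution on $\mathcal B$ with marginals $x$, and put
$$
F(x)=-\sum_ix_i\log x_i,\qquad B(x)=-\sum_i(1-x_i)\log(1-x_i).
$$
Subadditivity of entropy gives $H\le F+B$. Also $0\le B(x)\le\sum_ix_i=k$. We seek lower bounds on $Q$ and $H$.

### 2.2. Related Literature

For one response, (1) yields a $1/e$-approximation algorithm [16, 21]. The same circle of ideas now handles partition constraints [4, 17, 23] and general matroid constraints [3, 13]. For several responses, optimal fractional designs can be computed by conic programming [19]. The two triangles show that their value says nothing about saturated exact designs.

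Schrijver [20] and Gurvits [9] proved lower bounds for bipartite matchings and stable polynomials. Anari and Oveis Gharan [1] and Straszak and Vishnoi [22] extended them to inner products of two stable polynomials. Anari, Oveis Gharan and Vinzant [2] treated completely log-concave polynomials, and obtained a deterministic $2^{O(k)}$-approximation for counting common bases of two matroids. In our setting these results cover the bipartite case, where the $a_i$ lie in one subspace and the $a_i'$ in a complementary one.

For nonbipartite graphs, Esperet et al. [7] proved that bridgeless cubic graphs have exponentially many perfect matchings. The closest work to ours is the OpenAI preprint [18]. It proves the perfect-matching entropy conjecture of [2] by means of a bound on face dimensions. The graph cases of our Theorems 3 and 4 are due to [18], as is the second-order argument that leads from the first to the second. The dimension of the perfect matching polytope itself was determined in [6].

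Linear matroid parity contains both graph matching and linear matroid intersection. Lovász [15] solved the decision problem, and Iwata and Kobayashi [10] solved the weighted problem. To our knowledge, neither a face bound nor an entropy bound was known for it. Some hypothesis such as linearity is needed. The construction of [12, 15] realizes an arbitrary family of $k$-sets as the parity bases of a matroid, so $L$ disjoint parity bases may be the only ones.

### 2.3. Contributions

1. We prove a van der Waerden inequality for multilinear symbolic determinants and Pfaffians, with no positivity assumption (Theorem 1). It implies that independent sampling from an average of two-response designs loses only a constant factor, for every budget (Theorem 2). The guarantee is $1/9$ in the saturated case.
2. We bound the codimension of every face of the Newton polytope of any symbolic determinant, over any field. For matroid parity the bound is $3k-2$, which is sharp (Theorem 3).
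3. We prove that $H\ge F-(2-2/k)B$ on every linear matroid parity polytope (Theorem 4). This gives a deterministic $e^{3k}$-approximation for counting parity bases (Theorem 5).

The first two proofs share one idea, and neither uses blossoms. We solve the system $(\sum_ig_iA_i)y=b$ for a random or generic right-hand side $b$. Once $y$ is fixed, the system imposes only $m$ linear conditions on $(g,b)$. The vectors $A_iy$ then form an ordinary one-response design problem, and this problem controls the determinant.

## 3. Sampling Two-Response Designs

In this section we dominate the terms of $Q$ by a product of leverage scores, and then apply this bound to sampling. Until Theorem 2, $P=\sum_Sc_Sg^S$ is any nonzero multilinear homogeneous polynomial of degree $k\ge1$ such that
$$
P(g)^\rho=\det A(g),\qquad A(g)=A_0+\sum_ig_iA_i, \tag{4}
$$
for an integer $\rho\ge1$ and complex $m\times m$ matrices $A_i$. The polynomial (2) has $\rho=2$ and $m=2k$.

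### 3.1. Leverage Scores

Fix $x\in\mathbb R^n_{>0}$ and let $X=\operatorname{diag}(x)$. For $y\in\mathbb C^m$, put
$$
W=W(y)=[A_1y,\dots,A_ny],\qquad \Lambda(y)=W^*(I+WXW^*)^{-1}W .
$$

**Definition 1.** Let $g\sim\mathcal{CN}(0,X)$ and $b\sim\mathcal{CN}(0,I_m)$ be independent, and let $y=A(g)^{-1}b$. The *leverage score* of $i$ is $\tau_i=x_i\,\mathbb E[\Lambda_{ii}(y)]$.

For every $y$ we have $\sum_ix_i\Lambda_{ii}=\operatorname{tr}[(I+WXW^*)^{-1}WXW^*]\le m$. Hence
$$
\sum_i\tau_i\le m. \tag{5}
$$
Distinct monomials in $g$ are orthogonal, so $\mathbb E|P(g)|^2=Q(x)$, as in Gaussian estimators for permanents [5]. Our argument compares a lower and an upper bound on a negative moment of $|P|$.

**Lemma 1.** *Let $h\in\mathbb C^n$, and let $\zeta$ be uniform on the unit circle and independent of $g$. Then*
$$
\mathbb E\,|P(g+\zeta h)|^{-1}\ \ge\ \mathbb E\Big[|P(g)|^{-1}e^{-h^*\Lambda(y)h}\Big].
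$$

*Proof.* Let $\varphi$ be the density of $g$. The substitution $b=A(g)y$ shows that $(g,y)$ has density
$$
\pi^{-m}\varphi(g)\,|P(g)|^{2\rho}e^{-\|A(g)y\|^2}. \tag{6}
$$
For an invertible matrix $A$ we have $\pi^{-m}\int e^{-\|Ay\|^2}dy=|\det A|^{-2}$. The left side of the lemma therefore equals
$$
\pi^{-m}\,\mathbb E_\zeta\iint\varphi(g)\,|P(g+\zeta h)|^{2\rho-1}e^{-\|A(g+\zeta h)y\|^2}\,dg\,dy .
$$
The integrand is nonnegative, so we may integrate in any order.

For fixed $y$, let $u=(I+WXW^*)^{-1}Wh$ and $\delta=-XW^*u$. Then
$$
W(h+\delta)=u,\qquad \delta^*X^{-1}\delta+\|u\|^2=h^*\Lambda(y)h. \tag{7}
$$
For fixed $y$ and $\zeta$, replace $g$ by $g+\zeta\delta$. The integrand becomes
$$
T(\zeta)=\varphi(g+\zeta\delta)\,\big|P(g+\zeta(h+\delta))\big|^{2\rho-1}e^{-\|A(g)y+\zeta u\|^2}.
$$

Now average $\log T(\zeta)$ over the unit circle. The cross terms in the two Gaussian exponents have mean zero. The logarithm of the modulus of a polynomial is subharmonic, and $2\rho-1>0$. Hence (7) gives
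$$
\mathbb E_\zeta\log T(\zeta)\ge\log T(0)-h^*\Lambda(y)h.
$$
By Jensen's inequality, $\mathbb E_\zeta T(\zeta)\ge T(0)e^{-h^*\Lambda(y)h}$. Integrating and comparing with (6) proves the lemma. $\square$

**Lemma 2.** *Let $R$ be a multilinear polynomial in $h_1,\dots,h_k$ in which $h_1\cdots h_k$ has coefficient $c\ne0$. If $h_i\sim\mathcal{CN}(0,z_i)$ are independent, then*
$$
\mathbb E|R(h)|^{-1}\le|c|^{-1}\prod_{i=1}^k(\pi/z_i)^{1/2}.
$$

*Proof.* Among discs of a given radius, the centered disc has the largest Gaussian measure. Hence $\mathbb E|h_k+t|^{-1}\le\mathbb E|h_k|^{-1}=(\pi/z_k)^{1/2}$ for every $t\in\mathbb C$. Writing $R=h_kR_1+R_0$ and conditioning on the other variables gives $\mathbb E|R|^{-1}\le(\pi/z_k)^{1/2}\,\mathbb E|R_1|^{-1}$. Now use induction on $k$. $\square$

### 3.2. A Hadamard-Type Inequality

For one-response volume sampling, Hadamard's inequality bounds the probability of a basis by the product of its leverage scores. The next result is its analogue for every polynomial satisfying (4). It runs in the opposite direction to the approximate positive correlation of [21].

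**Proposition 1.** *For every $k$-set $S$,*
$$
|c_S|^2x^S\le Q(x)\prod_{i\in S}(4\pi\tau_i). \tag{8}
$$

*Proof.* Assume $c_S\ne0$. For $i\in S$ we have $A_i\neq0$, and $y$ has a density, so $\tau_i>0$. Put $z_i=x_i/\tau_i$ for $i\in S$, and let $Z=\operatorname{diag}(z_i)_{i\in S}$. Let $h$ be independent of $(g,y)$, with $h_S\sim\mathcal{CN}(0,Z)$ and all other coordinates zero.

Since $P$ has degree $k$, the coefficient of $h^S$ in $P(g+h)$ is $c_S$. Lemma 2 gives
$$
\mathbb E|P(g+h)|^{-1}\le|c_S|^{-1}\prod_{i\in S}(\pi\tau_i/x_i)^{1/2}. \tag{9}
$$
Gaussian integration and the classical Hadamard inequality give
$$
\mathbb E_h\,e^{-h^*\Lambda h}=\det\big(I+Z^{1/2}\Lambda_{S,S}Z^{1/2}\big)^{-1}\ge\prod_{i\in S}(1+z_i\Lambda_{ii})^{-1}.
$$
The vectors $\zeta h$ and $h$ have the same law. By Lemma 1 and Jensen's inequality,
$$
\mathbb E|P(g+h)|^{-1}\ge\exp\Big(-\mathbb E\log|P(g)|-\sum_{i\in S}\mathbb E\log(1+z_i\Lambda_{ii})\Big)\ge Q(x)^{-1/2}\,2^{-k}. \tag{10}
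$$
The last step uses $\mathbb E|P(g)|^2=Q(x)$ and $z_i\,\mathbb E\Lambda_{ii}=1$. Combining (9) with (10) and squaring gives (8). $\square$

### 3.3. Analysis of the Sampling Scheme

**Theorem 1.** *Let $P$ satisfy (4). Let $\lambda$ be a distribution on $k$-sets, and let $x=\sum_S\lambda_S\mathbf 1_S$. Then*

*(i)* $\displaystyle Q(x)^{1/k}\ge\frac{k}{4\pi m}\sum_S\lambda_S|c_S|^{2/k}$;

*(ii)* $\displaystyle \log\sum_S|c_S|^2\ge\sum_S\lambda_S\log|c_S|^2+F(x)-k\log\frac{4\pi m}{k}$.

*Moreover, for every convex combination $x=\sum_jp_jx^{(j)}$ of nonnegative vectors,*

*(iii)* $\displaystyle Q(x)^{1/k}\ge\frac{k}{4\pi em}\sum_jp_j\,Q(x^{(j)})^{1/k}$.

*Proof.* In (i) and (iii), set to zero the variables with $x_i=0$. If this makes $P$ vanish, both sides are zero. So assume $x>0$.

For (i), inequality (8) and the arithmetic–geometric mean inequality give
$$
|c_S|^{2/k}\le Q(x)^{1/k}\,\frac{4\pi}{k}\sum_{i\in S}\frac{\tau_i}{x_i}.
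$$
Average over $\lambda$ and use (5).

For (iii), let $z\ge0$. Multiply (8) by $z^S/x^S$ and sum over $S$. This gives
$$
Q(z)\le \frac{Q(x)}{k!}\Big(4\pi\sum_i\frac{z_i\tau_i}{x_i}\Big)^k.
$$
Take $k$th roots, use $k!\ge(k/e)^k$, and average over $z=x^{(j)}$.

For (ii), apply (8) at the all-ones vector, with its scores $\tau$. Taking logarithms and averaging gives
$$
\sum_S\lambda_S\log|c_S|^2\le\log\sum_S|c_S|^2+\sum_{i:\,x_i>0}x_i\log\frac{4\pi\tau_i}{x_i}-F(x).
$$
Since $\sum_i x_i=k$, Jensen's inequality and (5) bound the sum over $i$ by $k\log(4\pi m/k)$. $\square$

For the Pfaffian (2), the constant in (i) is $1/(8\pi)$. This yields the recombination principle.

**Theorem 2.** *Consider two-response experiments in $\mathbb R^m$ and a budget $k\ge m/2$. Let $\lambda$ be a distribution on designs, with marginals $x$. Let $\tilde S$ consist of $k$ independent draws with probabilities $x_i/k$. Then*
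$$
\big(\mathbb E[f(\tilde S)^m]\big)^{1/m}\ge\alpha\sum_S\lambda_Sf(S),
$$
*where $\alpha=1/9$ if $k=m/2$, $\alpha=1/547$ if $m/2<k<m$, and $\alpha=1/e$ if $k\ge m$.*

*Proof.* For $k=m/2$ we have $|c_S|^{2/k}=f(S)^2$. By (3), Theorem 1(i) and $k!/k^k\ge e^{-k}$, the left side is at least
$$
(8\pi e)^{-1/2}\Big(\sum_S\lambda_Sf(S)^2\Big)^{1/2}\ge\frac19\sum_S\lambda_Sf(S).
$$
The other budgets are treated in Appendix A.1. $\square$

A large expectation might be caused by a few exceptional samples. The next result shows that efficient recombinations are numerous.

**Corollary 1.** *Let $k=m/2$, and suppose there are $L$ disjoint optimal designs, of value $f^*>0$. Then their union contains at least $\frac12(L/8\pi)^k$ designs of value at least $f^*/12$.*

*Proof.* Normalize so that $f^*=1$. Apply Theorem 1(i) with $x_i=1/L$ on the union. It shows that the $k$-subsets of the union satisfy $\sum_S c_S^2\ge(L/8\pi)^k$. There are at most $(eL)^k$ such subsets. Those with $c_S^2<\frac12(8\pi e)^{-k}$ therefore contribute at most $\frac12(L/8\pi)^k$. Each remaining subset contributes at most one, and has value at least $(16\pi e)^{-1/2}>1/12$. $\square$

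## 4. Faces of the Matroid Parity Polytope

In this section we carry out an algebraic version of the preceding argument. A valuation replaces the Gaussian measure, so the argument works over every field and loses no constant.

Let $A_1,\dots,A_n\in\mathbb F^{m\times m}$ be arbitrary, let $A(g)=\sum_ig_iA_i$, and assume that $D(g)=\det A(g)$ is not the zero polynomial. Extending $\mathbb F$ does not change the Newton polytope of $D$. We may therefore fix an element $s\in\mathbb F$ of infinite multiplicative order.

### 4.1. The Graph of Tight Pairs

Introduce further indeterminates $b_1,\dots,b_m$, and write $z=(g,b)$, indexed by $[n+m]$. Given $w\in\mathbb R^n$, set $w_j=0$ for $j>n$.

For a nonzero polynomial $p(z)$, let $v(p)$ be the least $w$-weight of its monomials, and let $\operatorname{in}(p)$ be the sum of its terms of that weight. Then $v$ extends to a valuation on $\mathbb F(z)$, with $v(0)=\infty$. We call an element *small* if its valuation is positive. The operators $z_j\,\partial/\partial z_j$ do not decrease $v$. This is clear for polynomials, and follows for rational functions from the quotient rule.

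Let $y=A(g)^{-1}b$ and $K=\mathbb F(y)$. The equation $A(g)y=b$ reads
$$
Cz=0,\qquad C=[A_1y,\dots,A_ny,\,-I_m]\in K^{m\times(n+m)}.
$$
Choose a set $J$ of $m$ columns that minimizes $v(\det C_J)+\sum_{j\in J}w_j$. This is the analogue of a $D$-optimal saturated design. Let $\bar J=[n+m]\setminus J$. By Cramer's rule and the choice of $J$, every $j\in J$ satisfies
$$
z_j=\sum_{i\in\bar J}\gamma_{ji}z_i,\qquad \gamma_{ji}=\pm\frac{\det C_{J-j+i}}{\det C_J}\in K,\qquad v(\gamma_{ji})+w_i\ge w_j. \tag{11}
$$

**Definition 2.** A pair $(j,i)\in J\times\bar J$ is *tight* if $v(\gamma_{ji})+w_i=w_j$. The *tight graph* has vertex set $[n+m]$, and its edges are the tight pairs.

**Lemma 3.** *For every connected component $\Gamma$ of the tight graph, $\operatorname{in}(D)$ is homogeneous of degree $|\Gamma\cap J|$ in the variables indexed by $\Gamma$.*

*Proof.* Each of the tuples $z$, $(g,y)$ and $(z_{\bar J},y)$ has $n+m$ members and generates $\mathbb F(z)$. Each is therefore algebraically independent, and the chain rule for Jacobian determinants applies among them in every characteristic.

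Put $s_l=s$ for $l\in\Gamma$ and $s_l=1$ otherwise. Let $\sigma$ be the automorphism of $\mathbb F(z)$ that fixes $K$ and sends $z_i$ to $s_iz_i$ for $i\in\bar J$. For $j\in J$, equation (11) gives
$$
\sigma(z_j)-s_jz_j=\sum_{i\in\bar J}(s_i-s_j)\gamma_{ji}z_i .
$$
Tight pairs contribute nothing to this sum. Hence, for every $l\in[n+m]$,
$$
\sigma(z_l)=s_lz_l(1+\varepsilon_l)\quad\text{with }\varepsilon_l\text{ small}. \tag{12}
$$

We compute $\mathrm{Jac}=\det(\partial\sigma(z_l)/\partial z_t)_{l,t}$ in two ways. By (12),
$$
\frac{z_t}{\sigma(z_l)}\frac{\partial\sigma(z_l)}{\partial z_t}=\mathbf 1[l=t]+\frac{z_t\,\partial\varepsilon_l/\partial z_t}{1+\varepsilon_l},
$$
and the last term is small. Taking determinants gives $\mathrm{Jac}=s^{|\Gamma|}(1+\varepsilon)$ with $\varepsilon$ small.

For the second computation, $b=A(g)y$ shows that the Jacobian of $z$ with respect to $(g,y)$ is $D$. By (11), $g$ is a $K$-linear function of $z_{\bar J}$. So the Jacobian of $(g,y)$ with respect to $(z_{\bar J},y)$ is an element $\kappa\in K$, which is nonzero by the chain rule. In the coordinates $(z_{\bar J},y)$, the map $\sigma$ has Jacobian $s^{|\Gamma\cap\bar J|}$. Thus
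$$
\mathrm{Jac}=\frac{\sigma(\kappa D)}{\kappa D}\,s^{|\Gamma\cap\bar J|}=\frac{\sigma(D)}{D}\,s^{|\Gamma\cap\bar J|}.
$$

The two computations give $\sigma(D)=s^{|\Gamma\cap J|}D(1+\varepsilon)$. On the other hand, (12) shows that $\sigma(D)-D(s_1g_1,\dots,s_ng_n)$ has valuation greater than $v(D)$. Therefore
$$
\operatorname{in}(D)(s_1g_1,\dots,s_ng_n)=s^{|\Gamma\cap J|}\operatorname{in}(D)(g).
$$
Since $s$ has infinite order, the lemma follows. $\square$

### 4.2. The Dimension Bound

We use the elementary part of Abhyankar's inequality. Suppose $v$ is trivial on a subfield $K_0$ of a field $K_1$. Then the values of the nonzero elements of $K_1$ span a $\mathbb Q$-vector space of dimension at most $\operatorname{trdeg}(K_1/K_0)$. Indeed, if some elements have rationally independent values, then distinct monomials in them have distinct values. These elements are therefore algebraically independent over $K_0$.

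**Theorem 3.** *Every nonempty face $\Phi$ of the Newton polytope of $D$ satisfies*
$$
|\operatorname{Supp}(\Phi)|-\dim\Phi\le2m-1 .
$$
*If the $A_i$ are alternating and $m=2k$, then*
$$
|\operatorname{Supp}(\Phi)|-\dim\Phi\le3k-2. \tag{13}
$$
*In particular, (13) holds for every nonempty face of a linear matroid parity polytope, over any field.*

*Proof.* Let $E=\operatorname{Supp}(\Phi)$ and $q=|E|-\dim\Phi$. Let $U$ be the space of weight vectors that are constant on $\Phi$. Its projection onto $\mathbb R^E$ has dimension $q$. The weights that are minimized exactly on $\Phi$ form a nonempty open subset of $U$. Avoiding countably many hyperplanes, choose $w$ in this subset so that $q$ of the numbers $w_i$, $i\in E$, are linearly independent over $\mathbb Q$. The Newton polytope of $\operatorname{in}(D)$ is then $\Phi$.

Call a component of the tight graph *active* if it meets $J$. By Lemma 3, every $i\in E$ lies in an active component. Let $V$ be the $\mathbb Q$-span of the numbers $v(\gamma_{ji})$ over all tight pairs. The weights within one component are congruent modulo $V$. If a component contains an index greater than $n$, all its weights lie in $V$. Consequently
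$$
q\le\dim_{\mathbb Q}V+\#\{\text{active components contained in }[n]\}. \tag{14}
$$

There are at most $m$ active components, and $\dim_{\mathbb Q}V\le\operatorname{trdeg}(K/\mathbb F)=m$. If some active component contains an index greater than $n$, then (14) gives $q\le2m-1$. Otherwise $J\subseteq[n]$ and all tight pairs lie in $[n]$. The corresponding $\gamma_{ji}$ are then homogeneous of degree zero in $y$. They lie in $\mathbb F(y_2/y_1,\dots,y_m/y_1)$, so $\dim_{\mathbb Q}V\le m-1$, and again $q\le2m-1$.

Now let the $A_i$ be alternating. We improve (14) in three steps.

- The polynomial $\operatorname{in}(D)=\operatorname{in}(\operatorname{Pf}A)^2$ is a square. By Lemma 3 every $|\Gamma\cap J|$ is even, so there are at most $k$ active components.
- Since $y^\top A_iy=0$, the first $n$ columns of $C$ do not span $K^m$. So $J$ contains an index greater than $n$, and at most $k-1$ active components are contained in $[n]$.
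- Since $b^\top y=0$, the field $\mathbb F(b,y)\supseteq K$ has transcendence degree at most $m-1$ over $\mathbb F(b)$. The valuation is trivial on $\mathbb F(b)$, so $\dim_{\mathbb Q}V\le2k-1$.

Thus $q\le(2k-1)+(k-1)$. Finally, for the matrices in (2), the Newton polytope of $D=P^2$ is $2\mathcal P$. $\square$

Both bounds are attained. The Birkhoff polytope attains the first, and Appendix A.2 gives a graph that attains the second.

## 5. Entropy and Counting

In this section we work with pairs of vectors in $\mathbb F^{2k}$, where $\mathbb F$ is any field.

### 5.1. The Entropy Inequality

With Theorem 3 in hand, the second-order argument of [18] applies to matroid parity. We give it in full.

**Theorem 4.** *For every $x\in\mathcal P$,*
$$
F(x)-\Big(2-\frac2k\Big)B(x)\le H(x)\le F(x)+B(x).
$$

*Proof.* Only the lower bound needs proof. The function $H$ is concave and upper semicontinuous on a polytope, so it is continuous [8]. Fix $\theta>2-2/k$, and let $x$ maximize $\Psi=F-\theta B-H$ on $\mathcal P$. At every vertex $\Psi=0$. It therefore suffices to show that $x$ is a vertex, and then let $\theta$ decrease to $2-2/k$.

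Suppose that $x$ lies in the relative interior of a face $\Phi$ of dimension $d\ge1$, with tangent space $T$. Put
$$
R=\{i:0<x_i<1\},\qquad O=\{i:x_i=1\},\qquad k'=k-|O|=\sum_{i\in R}x_i\ge1.
$$
Pass to the quotient of $\mathbb F^{2k}$ by the span of the pairs in $O$. This quotient has dimension $2k'$, and its parity bases are the sets $S\setminus O$ with $O\subseteq S\in\mathcal B$. Hence $\Phi$ is a copy of a face of its parity polytope, with support $R$. Theorem 3 gives
$$
d\ge|R|-3k'+2. \tag{15}
$$

On the relative interior of $\Phi$, the maximum-entropy distributions form an exponential family on the vertices of $\Phi$. Let $\Sigma$ be the covariance matrix of $\mathbf 1_S$ at $x$. Its range is $T$, and by Legendre duality the Hessian of $H$ along $T$ is $-(\Sigma|_T)^{-1}$. Since $x$ maximizes $\Psi$,
$$
(\Sigma|_T)^{-1}\preceq\operatorname{diag}\Big(\frac1{x_i}-\frac\theta{1-x_i}\Big)_{i\in R}
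$$
as quadratic forms on $T$. Take the trace against $\Sigma$, whose diagonal entries are $x_i(1-x_i)$. This gives
$$
d\le\sum_{i\in R}(1-x_i-\theta x_i)=|R|-(1+\theta)k'.
$$
Together with (15), it implies $\theta\le2-2/k'\le2-2/k$, a contradiction. $\square$

**Corollary 2.** *If some $x\in\mathcal P$ has all coordinates at most $1/L$, then $|\mathcal B|\ge e^2(L/e^2)^k$. This holds in particular when there are $L$ disjoint parity bases.*

*Proof.* We have $\log|\mathcal B|\ge H(x)$, $F(x)\ge k\log L$ and $B(x)\le k$. $\square$

For example, take $2k+1$ treatments and represent a block $\{t,u,v\}$ by the contrasts $e_t-e_u$ and $e_t-e_v$. The parity bases are the connected designs with $k$ blocks, that is, the spanning hypertrees. So a 3-uniform hypergraph with $L$ edge-disjoint spanning hypertrees has at least $(L/e^2)^k$ spanning hypertrees.

### 5.2. Deterministic Counting

Iwata and Kobayashi [10] find a parity base of maximum weight, or report that none exists, in deterministic polynomial time over a finite field or over $\mathbb Q$. We use their algorithm as the linear optimization oracle in the entropy method of [2].

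> **Algorithm 1** (Counting parity bases)
> 1. If there is no parity base, output $0$.
> 2. Compute $\widehat G$ within $1$ of $G^*=\max_{x\in\mathcal P}\,(F(x)+B(x))$.
> 3. Output $\widehat N=e^{\widehat G+1}$.

**Theorem 5.** *Over a finite field or $\mathbb Q$, Algorithm 1 runs in deterministic polynomial time, and its output satisfies $e^{-3k}\widehat N\le|\mathcal B|\le\widehat N$.*

*Proof.* We have $\log|\mathcal B|=\max_{\mathcal P}H$. Theorem 4 and $B\le k$ give
$$
G^*-(3k-2)\le\log|\mathcal B|\le G^*.
$$
Since $G^*\le\log\widehat N\le G^*+2$, the guarantee follows.

For step 2, let $\eta=1/(100n^2)$, and replace each $x_i$ in the objective by $(1-2\eta)x_i+\eta$. This changes the objective by at most $n$ times the binary entropy of $\eta$, which is at most $2n\sqrt\eta=1/5$. The new objective is concave, and its Hessian has norm at most $2/\eta$ on $[0,1]^n$. The Frank–Wolfe method [11] maximizes it within $1/2$ using $O(n/\eta)$ linear optimizations over $\mathcal P$, with gradients rounded to inverse-polynomial accuracy. $\square$

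## 6. Closing Remarks and Conclusion

**Closing remarks.** We have not determined the best exponential constants. By Appendix A.2, neither the $8\pi$ in the Pfaffian case of Theorem 1(i) nor the $e^2$ per pair in Corollary 2 can be replaced by a number below $3$. For bipartite graphs the corresponding constant is $e$, so the general problem is strictly worse. Our proofs rely on the Pfaffian representation, and we do not know whether the recombination principle holds for three responses.

**Conclusion.** Two-response designs can be recombined at the cost of a constant factor, although the usual convex relaxation has an unbounded gap. The polytope of estimable saturated designs satisfies the same face and entropy bounds as the perfect matching polytope, over every field. Both facts come from conditioning on the solution of one linear system, and neither requires a description of the facets.

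## Appendix A. Proofs

### A.1. Proof of Theorem 2 for $k>m/2$

**The case $k\ge m$.** Expand $f(\tilde S)^m$ by the Cauchy–Binet formula, and keep only the terms that use at most one vector from each draw. As in (1), their expected sum is
$$
\frac{k!}{(k-m)!\,k^m}\det\Big(\sum_ix_iM_i\Big).
$$
The prefactor is at least $m!/m^m\ge e^{-m}$. Concavity of $\det^{1/m}$ finishes this case.

**The case $m/2<k<m$.** We build a saturated instance in $\mathbb R^m\oplus\mathbb R^{2k-m}$. Let $e_1,\dots,e_{2k-m}$ be the unit vectors of the second summand. Experiment $i$ *owns* the pair $(a_i,a_i')$ and all pairs $(a_i,e_j)$ and $(a_i',e_j)$. Write $\hat c$ and $\hat Q$ for the quantities of Section 2.1 in this instance.

Let $S$ be a design. By Cauchy–Binet, some $m$ of its $2k$ vectors have squared determinant at least $4^{-k}f(S)^m$. At least $m-k$ experiments contribute both of their vectors. Keep exactly $m-k$ of these as pairs, and pair the other $2k-m$ vectors with distinct $e_j$. This gives a set $\hat S$ of $k$ pairs with $\hat c_{\hat S}^{\,2}\ge4^{-k}f(S)^m$. Each experiment in $S$ owns at most two members of $\hat S$.

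Let $\hat x=\sum_S\lambda_S\mathbf 1_{\hat S}$. The pairs owned by $i$ have total $\hat x$-weight at most $2x_i$. Theorem 1(i) and $m/k\ge1$ give
$$
\hat Q(\hat x)^{1/k}\ge\frac1{32\pi}\sum_S\lambda_Sf(S)^{m/k}\ge\frac1{32\pi}\Big(\sum_S\lambda_Sf(S)\Big)^{m/k}.
$$

Now consider any $k$ pairs, with owners $i_1,\dots,i_k$. If their determinant is nonzero, each $e_j$ occurs exactly once. The determinant then equals, up to sign, that of $m$ vectors taken from these $k$ runs. By Cauchy–Binet, its square is at most $\det(\sum_tM_{i_t})$. Summing over ordered sequences of pairs gives
$$
k!\,\hat Q(\hat x)\le\sum_{i_1,\dots,i_k}\Big(\prod_t2x_{i_t}\Big)\det\Big(\sum_tM_{i_t}\Big)=(2k)^k\,\mathbb E[f(\tilde S)^m].
$$
Hence $\mathbb E[f(\tilde S)^m]\ge(64\pi e)^{-k}(\sum_S\lambda_Sf(S))^m$. The claim follows because $k<m$ and $64\pi e<547$. $\square$

### A.2. An Extremal Example

We use the classical triangle replacement for cubic graphs. Let $G_1$ consist of two vertices joined by three parallel edges. Obtain $G_{j+1}$ from $G_j$ by replacing a vertex with a triangle and attaching its three edges to different corners. Then $G_k$ has $2k$ vertices and $3k$ edges.

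The descendants in $G_k$ of each replaced vertex form an odd set. Every perfect matching therefore crosses each of these $k-1$ cuts at least once. Let $\Phi$ be the face on which every such cut is crossed exactly once. Contracting the last triangle gives a bijection between the matchings of this face and those of the corresponding face for $G_{k-1}$. By induction, $\Phi$ has exactly three vertices, and these three matchings partition the edges. Thus
$$
|\operatorname{Supp}(\Phi)|-\dim\Phi=3k-2.
$$

For the weighted bound, multiply $a_i$ by $\varepsilon^{t_i}$, where $t_i$ is the number of these cuts that contain edge $i$. The three matchings in $\Phi$ have $c_S^2=\varepsilon^{2(k-1)}$, and all others have a higher power of $\varepsilon$. At their average $x\equiv\frac13$, we get $Q(x)/\varepsilon^{2(k-1)}\to3^{1-k}$ as $\varepsilon\to0$. So no constant below $3$ can replace $8\pi$ in Theorem 1(i).

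For the unweighted bound, replace each edge by $r$ parallel copies and spread its marginal evenly. The resulting point $x$ has $F(x)-H(x)=(k-1)\log3$. To turn this into a count, take $N$ disjoint copies of this multigraph. The entropy gap is additive, so it is still $(1-1/k)\log 3$ per pair. Corollary 2 is derived from the bound $F-H\le 2$ per pair, and this example shows that the bound cannot be improved below $\log3$ per pair. The remark on $e^2$ in Section 6 refers to this entropy form of Corollary 2.
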